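# Convex Calibration Dimension Can Be Linear When Constantly Many Outputs Suffice for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex calibration dimension of a loss matrix is the least dimension of a convex surrogate calibrated for it. It is commonly read as the number of real-valued functions that must be learned to reach the Bayes risk by convex risk minimization. We show that this reading can fail by the largest possible order. We construct loss matrices on $n$ labels with convex calibration dimension at least $(n-7)/6$. Each has a single smooth convex surrogate, of dimension bounded by an absolute constant, that is consistent for every distribution with positive class probabilities. With vanishing label smoothing, the same surrogate is consistent for all distributions. Consequently, an arbitrarily small perturbation can lower the convex calibration dimension from $\Omega(n)$ to $O(1)$. Moreover, when class probabilities are positive, polyhedral surrogates can need $\Omega(n)$ dimensions where smooth ones need $O(1)$. The proofs introduce a border version of the dimension, a method for merging two convex problems into one, and a new lower bound technique.

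**Keywords:** Statistical consistency, convex surrogates, calibration, prediction dimension, label smoothing, polyhedral surrogates.

## 1. Introduction

A learning problem with finitely many labels and predictions is specified by a loss matrix. The usual approach learns a function with $d$ real outputs by minimizing a convex surrogate loss, and then decodes the outputs. A basic question is how large $d$ must be for this approach to attain the Bayes risk.

Ramaswamy and Agarwal (2016) proposed the *convex calibration dimension* $\operatorname{CCdim}(L)$ as the answer. It is the least dimension of a convex surrogate that is calibrated at every class probability vector. Lower bounds on it have since served as impossibility results for classification, ranking and multi-label prediction.

A learner, however, may tune its surrogate, for example by smoothing the labels. It may also face only distributions whose class probabilities are positive. One would expect such small changes to have little effect on the number of outputs. We show that either one can reduce it from linear in the number of labels to a constant.

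The reason is that two-stage decisions are cheap to imitate approximately and can be expensive to imitate exactly. In our example, a four-dimensional convex problem produces a list of candidate predictions, and a second low-dimensional convex problem chooses among them. A single convex surrogate of bounded dimension can carry out both stages to any desired accuracy. An exactly calibrated surrogate must also handle labels whose probabilities lie on many widely separated scales, and it has to spend new dimensions at each scale.

### 1.1 Related Work

Calibration was developed for binary and multiclass classification by Bartlett et al. (2006) and Tewari and Bartlett (2007), among others. Ramaswamy and Agarwal (2016) treated general loss matrices. They proved $\operatorname{CCdim}(L)\le n-1$ and gave a lower bound in terms of feasible subspaces. That bound rests on the observation that a minimizer of a $d$-dimensional convex risk stays optimal on a set of distributions of codimension at most $d$. Agarwal and Agarwal (2015) and Finocchiaro et al. (2021) developed this observation through property elicitation. We use it in Theorem 6 and Lemma 9.

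Finocchiaro et al. (2019, 2020) studied polyhedral surrogates and their dimension. Khurana et al. (2025) gave individual surrogates whose minimizers decode correctly but which are not calibrated.

Several works trade consistency for dimension. Nueve et al. (2024) restrict the class probabilities. Closest to our question, Zhang (2026) shows that the Jaccard loss has exponential convex calibration dimension, but admits surrogates of polynomial dimension for each fixed error. There the dimension grows as the error decreases. In our example it is independent of both the error and the number of labels.

Our construction borrows from other areas. Solving one estimation problem given the answer to another resembles conditional elicitability (Emmer et al., 2015). The obstruction we use is an intersection pattern that convex sets cannot realize in low dimension, in the spirit of Tancer (2010). We obtain it by the counting method of Alon et al. (1985) and Goodman and Pollack (1986). The word *border* comes from border tensor rank (Bini, 1980).

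### 1.2 Contributions of this Paper

Our main result is the following. The calibration notions are defined in Section 2.

**Theorem 1.** *For every $n\ge 8$ there is a loss matrix $L\in\mathbb R_+^{n\times k}$, for some $k$, with the following properties.*

*(a) $\operatorname{CCdim}(L)\ge (n-7)/6$.*

*(b) For every $\varepsilon>0$, $L$ has an $\varepsilon$-calibrated convex surrogate of dimension at most $139$.*

*(c) There is a single smooth convex surrogate $\psi:\mathbb R^D\to\mathbb R_+^n$, with $D<40000$, that is calibrated for $L$ on $\{p\in\Delta_n:p_n>0\}$.*

Since $\operatorname{CCdim}(L)\le n-1$ for every matrix, the gap has the largest possible order. Corollary 16 draws three consequences.

- Any positive amount of label smoothing lowers $\operatorname{CCdim}(L)$ to $O(1)$.
- Convex risk minimization with $O(1)$ outputs and one tuned smoothing parameter is consistent for $L$ under every distribution.
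- On the open simplex, polyhedral surrogates for $L$ need $\Omega(n)$ dimensions, while smooth convex surrogates need $O(1)$.

We have not optimized the constants. The matrix is built for the purpose, and its number of columns grows at least exponentially with $n$. Our results concern dimension and consistency, and give no useful convergence rates.

### 1.3 Organization

Section 2 gives background. Section 3 introduces the border calibration dimension and bounds it. Section 4 develops the lower bound technique, and Section 5 constructs the loss matrix. Section 6 concludes. Short proofs follow their statements, and the longer ones appear in Section 7.

## 2. Preliminaries and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $|\cdot|$ for the Euclidean norm. A loss matrix $L\in\mathbb R_+^{n\times k}$ has columns $\ell_1,\dots,\ell_k$, one for each prediction. We write $L_T$ for its submatrix with columns in $T$, and $\operatorname{affdim}(L)$ for the affine dimension of its columns. For $p\in\mathbb R^n_+$, let

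$$\operatorname{opt}(p)=\operatorname*{argmin}_{t}\,p^\top\ell_t,\qquad \operatorname{reg}_L(p,t)=p^\top\ell_t-\min_{t'}p^\top\ell_{t'} .$$

### 2.2 Multiclass Surrogates and Calibration

A *convex surrogate of dimension $d$* is a map $\psi:\mathcal C\to\mathbb R_+^n$ with convex components, where $\mathcal C\subseteq\mathbb R^d$ is convex. Let

$$H_\psi(p)=\inf_{u\in\mathcal C}p^\top\psi(u),\qquad \operatorname{reg}_\psi(p,u)=p^\top\psi(u)-H_\psi(p).$$

We do not assume that the infimum is attained.

**Definition 2 (Calibration).** The surrogate $\psi$ is *calibrated for $L$ on* $\mathcal P\subseteq\Delta_n$ if there is a map $\operatorname{pred}:\mathcal C\to[k]$ such that every $p\in\mathcal P$ has an $\eta>0$ with

$$\operatorname{reg}_\psi(p,u)\le\eta\ \Longrightarrow\ \operatorname{pred}(u)\in\operatorname{opt}(p).$$

If $\mathcal P=\Delta_n$, it is *$L$-calibrated*. It is *$\varepsilon$-calibrated* if there are $\operatorname{pred}$ and $\eta>0$ such that, for all $p\in\Delta_n$,

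$$\operatorname{reg}_\psi(p,u)\le\eta\ \Longrightarrow\ \operatorname{reg}_L(p,\operatorname{pred}(u))\le\varepsilon .$$

The first notion is that of Ramaswamy and Agarwal (2016), and $\operatorname{CCdim}(L)$ is the least dimension of an $L$-calibrated convex surrogate. By scaling, $L$-calibration extends to all $p\in\mathbb R_+^n$. We use four standard facts.

**(F1)** $H_\psi$ is concave and continuous on $\mathbb R_+^n$. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous as a finite concave function on a polyhedron (Rockafellar, 1970, Theorem 10.2).

**(F2)** Replacing $\mathcal C$ by a suitable polytope in its relative interior changes $H_\psi$ arbitrarily little on any given compact set. Indeed, the infimum over the relative interior is still $H_\psi$, and Dini's theorem applies to an exhausting sequence of polytopes.

**(F3)** An $L$-calibrated surrogate is $\varepsilon$-calibrated for every $\varepsilon>0$. If $p_m\to p$ and $\operatorname{reg}_\psi(p_m,u_m)\to0$, then $\operatorname{reg}_\psi(p,u_m)\to0$, by (F1) and the inequality $p\le(1+o(1))p_m$. The claim follows by compactness.

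**(F4)** Suppose $\psi$ is calibrated on $\mathcal P$ with a Borel map $\operatorname{pred}$, and the conditional class probabilities lie in $\mathcal P$ almost surely. Then convergence to the optimal $\psi$-risk implies convergence to the optimal $L$-risk. To see this, pass to subsequences along which the conditional surrogate regret vanishes almost surely, and use bounded convergence.

We allow redundant columns, meaning duplicates and columns that are never uniquely optimal. Deleting them does not affect our results. Each deleted prediction can be replaced by a retained one that is optimal wherever it is, and hence nearly optimal wherever it is nearly optimal.

## 3. Border Calibration Dimension

**Definition 3.** The *border calibration dimension* $\operatorname{BCdim}(L)$ is the least $d$ such that, for every $\varepsilon>0$, $L$ has an $\varepsilon$-calibrated convex surrogate of dimension $d$.

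By (F3), $\operatorname{BCdim}(L)\le\operatorname{CCdim}(L)$. Deleting rows increases neither quantity. Appending a convex combination of the rows changes neither, since the same combination can be appended to the surrogate.

### 3.1 Upper Bounds on the Border Calibration Dimension

The next result merges two consecutive convex problems into one. The second problem may depend on the solution of the first in an arbitrary way.

**Theorem 4.** *Let $\phi:\mathcal C\to\mathbb R^n_+$ be a continuous convex surrogate on a compact set $\mathcal C\subseteq\mathbb R^{d_1}$. Suppose each $s\in\mathcal C$ has a nonempty set $T(s)\subseteq[k]$ such that $\operatorname{BCdim}(L_{T(s)})\le d_2$, and $T(s)\cap\operatorname{opt}(p)\ne\emptyset$ whenever $s$ minimizes $p^\top\phi$. Then*

$$\operatorname{BCdim}(L)\le d_1+(d_1+1)d_2 .$$

A *model* of a set $T$ of predictions is a continuous convex surrogate on a compact set whose range contains $\{\ell_t:t\in T\}$ and lies in the convex hull of these columns. For example, if each row of $L_T$ is a convex sequence, linear interpolation gives a model of dimension one.

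**Corollary 5.** *If $[k]$ is a union of $m$ sets with models of dimensions $d_1,\dots,d_m$, then $\operatorname{BCdim}(L)\le d_1+\dots+d_m+m-1$.*

*Proof.* Let the models be $\phi^i:\mathcal C_i\to\mathbb R^n_+$. Use the perspective construction (Ceria and Soares, 1999):

$$\phi(\theta,w)=\sum_i\theta_i\,\phi^i(w_i/\theta_i),\qquad \theta\in\Delta_m,\quad w_i\in\theta_i\mathcal C_i ,$$

where terms with $\theta_i=0$ are zero. This is a model of $[k]$ of the stated dimension.

Write each value $\phi(s)$ as a convex combination of columns, and let $T(s)$ consist of one column with positive weight. If $s$ minimizes $p^\top\phi$, that column is optimal. Now apply Theorem 4 with second-stage dimension zero. ∎

### 3.2 Lower Bound on the Border Calibration Dimension

**Theorem 6.** *If $p\in\Delta_n$ has positive coordinates, then $\operatorname{affdim}(L_{\operatorname{opt}(p)})\le\operatorname{BCdim}(L)$.*

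Applied to the rows in the support of an arbitrary $p$, the left side is exactly the feasible subspace bound of Ramaswamy and Agarwal (2016, Theorem 16). Their conclusions for the 0-1, pairwise disagreement and mean average precision losses therefore hold for the border dimension too. It also follows that their bound cannot detect the gap in Theorem 1.

### 3.3 Exact Calibration Away from the Boundary

Let $L^+$ be $L$ with the average of its rows appended as row $n+1$.

**Theorem 7.** *Let $d=\operatorname{BCdim}(L)$.*

*(i) For every $\alpha\in(0,1/n]$, some convex surrogate of dimension $d^2+2d$ is calibrated for $L$ on $\mathcal P_\alpha=\{p\in\Delta_n:\min_y p_y\ge\alpha\}$.*

*(ii) Some smooth convex surrogate on $\mathbb R^{2d^2+4d+1}$ is calibrated for $L^+$ on $\{p\in\Delta_{n+1}:p_{n+1}>0\}$, with a Borel map $\operatorname{pred}$.*

## 4. Lower Bounds on the Convex Calibration Dimension

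We keep track of the number of independent directions in which $H_\psi$ is curved.

**Definition 8 (Peak).** Let $\mathcal K\subseteq\mathbb R^n_+$ be a convex cone. A *peak of order $m$ in $\mathcal K$* consists of a full-dimensional polytope $E\subseteq\mathbb R^m$, an affine map $p:E\to\mathcal K$ and an affine function $g$ such that

$$\max_{x\in E}\big[H_\psi(p(x))-g(x)\big]>\max_{x\in\partial E}\big[H_\psi(p(x))-g(x)\big].$$

Any point of $\mathcal K$ counts as a peak of order zero.

**Lemma 9.** *A convex surrogate of dimension $d$ has no peak of order greater than $d$.*

*Proof.* Suppose there is a peak of order $m>d$. By (F2), it survives when the domain is replaced by a suitable polytope $P$ in its relative interior. Make this replacement.

Let $x$ be an extreme point of the set of maximizers of $H_\psi\circ p-g$. It lies in the interior of $E$. Let $u$ minimize $p(x)^\top\psi$ on $P$. There are vectors $\xi_y\in\mathbb R^d$ with

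$$\psi_y(u')\ge\psi_y(u)+\xi_y^\top(u'-u)\quad(u'\in P),\qquad \sum_y p_y(x)\xi_y=0 .$$

To obtain them, take the subgradients in the optimality condition for $u$, and add to each the normal vector in that condition divided by $\sum_y p_y(x)$. If $p(x)=0$, any subgradients will do.

The affine map $x'\mapsto\sum_y p_y(x')\xi_y$ vanishes on a line through $x$, because $m>d$. On the part of this line in $E$, the point $u$ remains a minimizer, so $H_\psi\circ p-g$ is affine there. It has an interior maximum at $x$ and is therefore constant. This contradicts the choice of $x$ as an extreme point. ∎

The next theorem says that either a peak can be enlarged, or the surrogate space contains convex sets with a prescribed intersection pattern.

**Theorem 10.** *Let $\psi:\mathcal C\to\mathbb R^n_+$ be convex and $L$-calibrated, with a peak of order $m$ in $\mathcal K$. Let $\mathcal V$ be a finite family of vectors in $\mathbb R_+^n$, and let $\mathcal F$ be a family of subsets of $\mathcal V$. Then one of the following holds.*

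*(A) For some nonempty subset $F'$ of a member of $\mathcal F$, there is a peak of order at least $m+|F'|/2$ in $\mathcal K+\operatorname{cone}(F')$.*

*(B) There are points $u_F\in\mathcal C$, vectors $p_v\in\mathcal K$ and a number $\eta>0$ such that, for every $v\in\mathcal V$,*

$$\operatorname{pred}\big(\operatorname{conv}\{u_F:v\in F\in\mathcal F\}\big)\subseteq\operatorname{opt}(p_v+\eta v).$$

## 5. A Loss Matrix with a Linear Gap

Fix $N\ge1$. The loss will have five auxiliary labels and a pair of labels $(y,+1),(y,-1)$ for each *direction* $y\in[N]$. Roughly, a prediction chooses a point of $\mathbb R^4$ and favors one label of each pair. The choices of labels that are available depend on the point.

### 5.1 Signs on a Grid

Let $a_y=(1,y)\in\mathbb R^2$ and $G=[M]^2$. For each $y$, the values $r=a_y^\top b$ with $b\in G$ index parallel lines covering the grid.

**Lemma 11.** *There are $M$ and signs $\chi_y(b)\in\{\pm1\}$, for $y\in[N]$ and $b\in G$, with the following property. If $Y\subseteq[N]$ and $d<|Y|$, then no vectors $\lambda_{y,r},w_b\in\mathbb R^d$ satisfy*

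$$\chi_y(b)\,\lambda_{y,\,a_y^\top b}^\top\, w_b>0\qquad\text{for all } y\in Y,\ b\in G. \tag{1}$$

Fix such $M$ and $\chi$.

### 5.2 A Tree of Boxes

For $b\in G$, define the *cell*

$$P_b=\Big(b+\big[-\tfrac1{\sqrt2},\,1-\tfrac1{\sqrt2}\big]^2\Big)\times[-2,2]^2 .$$

The cells tile a box $R\subset\mathbb R^4$. Choose distinct points $z_{S,c}$ on the unit circle, one for each nonempty $S\subseteq[N]$ and each $c\in\{\pm1\}$. Call the points $(b,z_{S,c})$ *sites*.

For a small $\varsigma>0$, let $R_{b,S,c}$ be a scaled copy of $R$, centered at $(b,z_{S,c})$, of diameter less than $\varsigma$. Let the *tube* $W_{y,r}$ be the closed $\varsigma$-neighborhood of

$$\operatorname{conv}\{(b,z_{S,c}):\ a_y^\top b=r,\ y\in S\}. \tag{2}$$

A finite family of compact sets is *separated* if there are affine functions $g_X$, one for each member $X$, with $g_X>g_{X'}$ on $X$ whenever $X'\ne X$. The members of a separated family are disjoint.

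**Lemma 12.** *For small enough $\varsigma$, the following hold.*

*(G1) The boxes $R_{b,S,c}$ are pairwise disjoint. Each lies in the interior of $P_b$, and in the interior of $W_{y,a_y^\top b}$ for every $y\in S$.*

*(G2) All tubes lie in $R$. For each $y$, the tubes $W_{y,r}$ and the boxes $R_{b,S,c}$ with $y\notin S$ form a separated family.*

*(G3) For $y\neq y'$, the set $W_{y,r}\cap W_{y',r'}$ lies in the interior of a single cell.*

We repeat this picture inside each small box. This gives a finite tree in which each node $\nu$ has a box $R_\nu$ and a set $Y_\nu$ of *open* directions.

- The root has depth $0$, box $R$, and all directions open.
- Each $R_\nu$ is a scaled copy of $R$. It carries copies $P_{\nu,b}$ of the cells, and copies $W_{\nu,y,r}$ of the tubes for $y\in Y_\nu$.
- The children of $\nu$ are the triples $(b,S,c)$ with $\emptyset\ne S\subseteq Y_\nu$. The box of such a child is the copy of $R_{b,S,c}$ in $R_\nu$, and its open set is $Y_\nu\setminus S$.

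For this child and all its descendants, we say that each $y\in S$ was *fixed at $\nu$ with sign* $c\chi_y(b)$. Properties (G1) and (G2) give two facts.

**(T1)** The nodes whose boxes contain a given point form a path from the root.

**(T2)** If a tube $W_{\nu,y,r}$ meets the box of a proper descendant of $\nu$, then for that descendant $y$ was fixed at $\nu$.

There is also a number $\rho>0$ with the following property.

**(T3)** For every $s\in R$, at most four cells of the whole tree meet the open ball $B(s,\rho)$ without containing it.

Indeed, a point on the boundary of a cell of $\nu$ lies in no box of a child of $\nu$. So each point lies on the boundary of at most four cells, and some open ball around it avoids the boundaries of all other cells. The Lebesgue number lemma now gives $\rho$.

**Lemma 13.** *There are $\gamma>0$, nonnegative convex piecewise linear functions $f_1,\dots,f_N$ on $R$, and an affine function $g_W$ for each tube $W$, with the following properties.*

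*(i) If $W=W_{\nu,y,r}$, then $f_y\ge g_W$ on $R$ and $f_y\ge g_W+\gamma$ on $R\setminus W$. Moreover, $f_y=g_W$ on the box of every child $(b,S,c)$ of $\nu$ with $a_y^\top b=r$ and $y\in S$.*

*(ii) If $s,s'\in R$, $|s-s'|\ge\rho$, and no tube of direction $y$ contains both points, then*

$$f_y(s)+f_y(s')-2f_y\big(\tfrac{s+s'}2\big)\ge\gamma .$$

### 5.3 The Loss Matrix

Define $\phi:R\to\mathbb R_+^{2N+5}$ as follows. Its five auxiliary components are the barycentric coordinates of $s$ in a fixed simplex containing $R$. Its other components are $\phi_{(y,\tau)}=f_y$ for $\tau=\pm1$.

Subdivide $R$ by finitely many hyperplanes so that every cell is a union of faces and $\phi$ is affine on each face. Let $V$ be the vertex set of this subdivision.

A *layer* is a triple $\Lambda=(\nu,b,c)$ with $\nu$ a node, $b\in G$ and $c=\pm1$. Its cell is $P_{\nu,b}$. If $\nu$ has depth $j$, its *penalty vector* $e(\Lambda)$ is zero on the auxiliary labels, and

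$$
e_{(y,\tau)}(\Lambda)=
\begin{cases}
(N-j)^2+\mathbf 1\big(\tau\ne c\chi_y(b)\big), & y\in Y_\nu,\\[2pt]
(N-i)^2+(j-i)\,\mathbf 1(\tau\neq\tau_y), & y\text{ was fixed at depth } i\text{ with sign }\tau_y .
\end{cases}
\tag{3}
$$

All penalties lie in $[0,N^2+N]$. Let $\delta=\gamma/(N^2+N+1)$.

The predictions of the matrix $L^{(N)}$ are the pairs $(s,\Lambda)$ with $s\in V$ in the cell of $\Lambda$. Its columns are

$$\ell_{(s,\Lambda)}=\phi(s)+\delta\,e(\Lambda).$$

**Proposition 14.** $\operatorname{CCdim}(L^{(N)})\ge N/3$.

The proof descends the tree. While many directions remain open, Lemma 11 excludes alternative (B) of Theorem 10, so the order of a peak keeps growing.

**Proposition 15.** $\operatorname{BCdim}(L^{(N)})\le139$.

The proof applies Theorem 4 with $\phi$ as the first stage.

*Proof of Theorem 1.* Let $N=\lfloor (n-6)/2\rfloor$. Duplicate a row of $L^{(N)}$ if necessary to obtain $n-1$ rows, and then append the average row. This changes neither dimension. Parts (a) and (b) follow from Propositions 14 and 15. Part (c) follows from Theorem 7(ii), since $2\cdot139^2+4\cdot139+1=39199$. ∎

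### 5.4 Consequences

*Label smoothing* (Szegedy et al., 2016) replaces the label, with probability $\alpha$, by a uniformly random one. With $J$ the $n\times n$ all-ones matrix, it replaces $L$ and $\psi$ by

$$L^\alpha=\big((1-\alpha)I+\tfrac\alpha nJ\big)L,\qquad \psi^\alpha=\big((1-\alpha)I+\tfrac\alpha nJ\big)\psi .$$

A surrogate is *polyhedral* if its domain is a polyhedron and each component is a maximum of finitely many affine functions.

**Corollary 16.** *Let $L$, $\psi$ and $D$ be as in Theorem 1.*

*(i) For every $\alpha\in(0,1]$, $\psi^\alpha$ is $L^\alpha$-calibrated. Thus $L^\alpha\to L$ as $\alpha\to0$, although $\operatorname{CCdim}(L^\alpha)\le D$.*

*(ii) Consistent minimization of the $\psi$-risk is consistent for $L$ whenever the class probabilities are almost surely positive. Consistent minimization of the $\psi^\alpha$-risks, with $\alpha$ chosen on held-out data, is consistent for $L$ under every distribution.*

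*(iii) Every polyhedral surrogate calibrated for $L$ on the open simplex has dimension at least $(n-7)/6$.*

*Proof.* (i) The smoothed risks at $p$ equal the original risks at a vector with positive coordinates.

(ii) The first claim is (F4). By (i) and (F4), a learner that is consistent for $\psi^\alpha$ has limiting excess $L$-risk at most $2\alpha\max_{y,t}\ell_{yt}$. Given $2m$ examples, train with $\alpha=1,\frac12,\dots,\frac1m$ on one half, and keep the predictor with the least empirical $L$-risk on the other half. By Hoeffding's inequality and a union bound, the selection error tends to zero in probability. Hence so does the excess risk.

(iii) Let $\psi'$ be such a surrogate, with domain $\mathcal C'$. The polyhedron $\psi'(\mathcal C')+\mathbb R_+^n$ has finitely many vertices $\psi'(u_j)$. Let $Q_j$ be the set of $p\in\Delta_n$ for which $u_j$ minimizes $p^\top\psi'$. These sets are full-dimensional polytopes covering $\Delta_n$. The prediction $\operatorname{pred}(u_j)$ is optimal on the interior of $Q_j$, and hence on all of $Q_j$.

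Theorem 8 of Ramaswamy and Agarwal (2016) states that a surrogate is $L$-calibrated if finitely many such sets cover $\Delta_n$ and each has a common optimal prediction. So Theorem 1(a) applies to $\psi'$. ∎

## 6. Conclusion

The convex calibration dimension can be linear in the number of labels even though consistent convex learning needs only constantly many outputs. The border calibration dimension does not have this defect. It retains the feasible subspace lower bound, and it behaves well under two-stage decisions. For matrices that contain their average row, it also determines up to a square the dimension needed for calibration on the open simplex: Theorem 7 gives one direction, and label smoothing with (F3) gives the other.

We have not determined how large the gap can be when the number of predictions is polynomial in $n$. Our separation between smooth and polyhedral surrogates concerns the open simplex, and we make no corresponding claim for the closed simplex.

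## 7. Proofs

### 7.1 Proof of Theorem 4

Call $\psi:\mathbb R^d\to\mathbb R_+^n$ *regular* if each $\psi_y$ is strongly convex and $\psi_y(u)=|u|^2+h_y(u)$, where $h_y$ is smooth and is bounded together with its first and second derivatives.

**Lemma 17.** *For every convex surrogate $\phi$ on $\mathcal C\subseteq\mathbb R^d$ and every $\eta>0$, there are a regular $\psi$ on $\mathbb R^d$ and a continuous $\pi:\mathbb R^d\to\mathcal C$ with*

$$\operatorname{reg}_\phi(p,\pi(u))\le\operatorname{reg}_\psi(p,u)+\eta\qquad\text{for all }p\in\Delta_n,\ u\in\mathbb R^d.$$

*In particular, $\varepsilon$-calibrated surrogates may be taken to be regular.*

*Proof.* By (F2), choose a polytope $P$ in the relative interior of $\mathcal C$ with $\min_Pp^\top\phi\le H_\phi(p)+\eta/2$ on $\Delta_n$. Let $\pi$ be the nearest-point projection onto $P$, and let $K$ be a Lipschitz constant of all $\phi_y$ on $P$. The function

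$$\phi'_y(u)=\min_{v\in P}\big(\phi_y(v)+K|u-v|\big)$$

is convex and Lipschitz, and equals $\phi_y$ on $P$. It is at least $\phi_y\circ\pi$, because $|u-v|\ge|\pi(u)-v|$ for $v\in P$.

Put $B=1+\max_P|u|^2$. For $0<\kappa<1$, let

$$\phi''_y(u)=\max\big(\phi'_y(u)+B+\kappa|u|^2,\ |u|^2\big).$$

This function is strongly convex, is at least $1$, and equals $|u|^2$ outside a compact set.

Convolve $\phi''_y-|u|^2$ with a narrow symmetric mollifier and add $|u|^2$ back. The result $\psi_y$ differs by a constant from the mollification of $\phi''_y$, and we can arrange $|\psi_y-\phi''_y|\le\kappa$. So $\psi$ is regular, and

$$p^\top\psi(u)\ge p^\top\phi(\pi(u))+B-\kappa,\qquad H_\psi(p)\le H_\phi(p)+\eta/2+B+\kappa B+\kappa .$$

Take $\kappa(B+2)\le\eta/2$. ∎

**Lemma 18.** *Let $h(x,v)$ be smooth with bounded second derivatives. Suppose $|v|^2+h(x,v)$ is strongly convex in $v$, uniformly in $x$. For every $\kappa>0$ and all small $\sigma>0$, the function $\kappa|x|^2+|v|^2+\sigma^2h(x,v/\sigma)$ is strongly convex.*

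*Proof.* The $xx$ block of the Hessian is $2\kappa I+O(\sigma^2)$, and the mixed block is $O(\sigma)$. The $vv$ block is at least a fixed positive multiple of $I$. ∎

**Lemma 19.** *Let $\phi$ be a convex surrogate on $\mathcal C\subseteq\mathbb R^{d_1}$, and let $U_1,\dots,U_q$ be open sets covering $\mathcal C$. Let $\psi^1,\dots,\psi^q$ be regular surrogates on $\mathbb R^{d_2}$, and let $\eta>0$. There are a regular $\Psi$ of dimension $d_1+(d_1+1)d_2$, a number $\sigma>0$, and a Borel map $w\mapsto(s,i,u)$ with $s\in\mathcal C\cap U_i$, such that*

$$\operatorname{reg}_\phi(p,s)\le\operatorname{reg}_\Psi(p,w)+\eta,\qquad \operatorname{reg}_{\psi^i}(p,u)\le\sigma^{-2}\operatorname{reg}_\Psi(p,w)$$

*whenever $p\in\Delta_n$ and $\operatorname{reg}_\Psi(p,w)\le1$.*

*Proof.* Apply Lemma 17 to $\phi$ with $\eta/2$, obtaining $\tilde\phi$ and $\pi$. Let $Q$ be a cube containing every $x$ with $\operatorname{reg}_{\tilde\phi}(p,x)\le2$ for some $p\in\Delta_n$.

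Cover $Q$ by finitely many compact sets $K_j$, each inside some $\pi^{-1}(U_{i(j)})$, and split them into $d_1+1$ classes of pairwise disjoint sets. Such covers are standard (Ostrand, 1965). For example, take a fine triangulation, color the vertices of its barycentric subdivision by face dimension, and use their closed stars in the second barycentric subdivision.

Choose smooth functions $\beta_j$ with values in $[0,1]$, equal to $1$ on $K_j$, whose supports are compact and are disjoint within each class. Write $\psi^i_y=|u|^2+h^i_y$, and define

$$\Psi_y(x,v_0,\dots,v_{d_1})=\tilde\phi_y(x)+\sum_{c=0}^{d_1}\Big[\,|v_c|^2+\sigma^2\sum_{j\in\text{class }c}\beta_j(x)\,h_y^{i(j)}(v_c/\sigma)\Big].$$

For fixed $x$, each bracket is a convex combination of $|v_c|^2$ and one function $\sigma^2\psi^i_y(v_c/\sigma)$. It is therefore nonnegative and uniformly strongly convex in $v_c$. Sharing the strong convexity of $\tilde\phi_y$ among the brackets, Lemma 18 shows that $\Psi$ is regular for small $\sigma$.

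The brackets are $O(\sigma^2)$ at $v_c=0$. Hence $\operatorname{reg}_{\tilde\phi}(p,x)\le\operatorname{reg}_\Psi(p,w)+O(\sigma^2)$. For small $\sigma$, this gives the first inequality with $s=\pi(x)$, and it shows that $x\in Q$.

Take the first $j$ with $x\in K_j$, let $c$ be its class, and put $i=i(j)$ and $u=v_c/\sigma$. The $c$-th bracket equals $\sigma^2\psi^i_y(u)$, so varying $v_c$ alone gives the second inequality. For $x\notin Q$, assign any fixed admissible triple. ∎

*Proof of Theorem 4.* Fix $\varepsilon>0$. Every $s\in\mathcal C$ has an open neighborhood $U_s$ and a number $\eta_s>0$ such that

$$s'\in \mathcal C\cap U_s,\quad \operatorname{reg}_\phi(p,s')\le\eta_s\quad\Longrightarrow\quad\min_{t\in T(s)}\operatorname{reg}_L(p,t)\le\varepsilon .$$

Otherwise, a convergent sequence of counterexamples gives a $p$ for which $s$ is a minimizer and $T(s)$ contains no optimal prediction.

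Take a finite subcover $U_{s_1},\dots,U_{s_q}$, and regular $\varepsilon$-calibrated surrogates $\psi^i$ on $\mathbb R^{d_2}$ for the matrices $L_{T(s_i)}$. Apply Lemma 19 with $\eta=\frac12\min_i\eta_{s_i}$. Decode $w$ by applying the map $\operatorname{pred}$ of $\psi^i$ to $u$. The resulting surrogate is $2\varepsilon$-calibrated for $L$. ∎

### 7.2 Proof of Theorem 6

Let $d=\operatorname{BCdim}(L)$, so $d<n$. For each $m$, take a regular $(1/m)$-calibrated surrogate $\psi^m$ on $\mathbb R^d$. Let $u_m$ minimize $p^\top\psi^m$, and let $t_m$ be the prediction assigned to $u_m$.

The kernel of $q\mapsto\sum_yq_y\nabla\psi^m_y(u_m)$ contains $p$, and it contains a subspace $Z_m$ of dimension $n-d$. Every nonnegative $q\in p+Z_m$ has $u_m$ as a minimizer. Therefore $\operatorname{reg}_L(q,t_m)\le\frac1m\sum_yq_y$.

Pass to a subsequence along which $t_m=t$ is constant and orthonormal bases of $Z_m$ converge to a basis of a subspace $Z$. Since $p$ is positive, $t$ is optimal throughout a neighborhood of $p$ in $p+Z$.

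For $t'\in\operatorname{opt}(p)$, the function $q\mapsto q^\top(\ell_{t'}-\ell_t)$ is nonnegative on this neighborhood and vanishes at $p$. So $\ell_{t'}-\ell_t$ lies in $Z^\perp$, which has dimension $d$. ∎

### 7.3 Proof of Theorem 7

**Part (i).** We construct a regular surrogate with a Borel map $\operatorname{pred}$.

There is $\zeta>0$ such that, for every $p\in\mathcal P_\alpha$, the columns with $\operatorname{reg}_L(p,t)\le\zeta$ have affine dimension at most $d$. Otherwise, a limit of counterexamples would contradict Theorem 6.

Let $\phi$ be a regular $\varepsilon$-calibrated surrogate on $\mathbb R^d$, where $\varepsilon(1+1/\alpha)\le\zeta$. Let $\mathcal C$ be a closed ball whose interior contains the minimizers of $p^\top\phi$ for all $p\in\Delta_n$. For $s\in\mathcal C$, let $T(s)$ be the union of $\operatorname{opt}(p)$ over all $p\in\mathcal P_\alpha$ with minimizer $s$. If there is no such $p$, let $T(s)=\{1\}$.

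We claim that $\operatorname{affdim}(L_{T(s)})\le d$. Suppose $p,p'\in\mathcal P_\alpha$ both have minimizer $s$, and put $t_0=\operatorname{pred}(s)$. The vector $q=p-\alpha p'$ is nonnegative, and $s$ is a stationary point of $q^\top\phi$. So $\operatorname{reg}_L(q,t_0)\le\varepsilon$. For $t\in\operatorname{opt}(p)$, it follows that

$$\alpha\,p'^\top(\ell_t-\ell_{t_0})=p^\top(\ell_t-\ell_{t_0})-q^\top(\ell_t-\ell_{t_0})\le\varepsilon .$$

Thus every $t\in T(s)$ has $\operatorname{reg}_L(p',t)\le\varepsilon+\varepsilon/\alpha\le\zeta$, which proves the claim.

Fix $t_1\in T(s)$. By the claim, we can write $\ell_{yt}-\ell_{yt_1}=\xi_y^\top\lambda_t$ for $t\in T(s)$, with $\xi_y,\lambda_t\in\mathbb R^d$ and the $\xi_y$ as small as we like. Let $\beta$ be smooth, compactly supported, and equal to $1$ on the unit ball. For small $\xi_y$, the surrogate

$$\psi^s_y(u)=|u|^2+1-2\beta(u)\,\xi_y^\top u$$

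is regular, and its minimizer for $p$ is $\sum_yp_y\xi_y$. Near-minimizers are close to this point. So decoding $u$ to the first $t\in T(s)$ that minimizes $u^\top\lambda_t$ makes $\psi^s$ calibrated for $L_{T(s)}$.

Each $s\in\mathcal C$ has an open neighborhood $U_s$ and a number $\eta_s>0$ such that

$$p\in\mathcal P_\alpha,\quad s'\in\mathcal C\cap U_s,\quad\operatorname{reg}_\phi(p,s')\le\eta_s\quad\Longrightarrow\quad\operatorname{opt}(p)\subseteq T(s).$$

Otherwise, a limit of counterexamples gives a $p\in\mathcal P_\alpha$ with minimizer $s$ and an optimal prediction outside $T(s)$. Take a finite subcover and apply Lemma 19 as in the proof of Theorem 4. The result is regular, has dimension $d+(d+1)d$, and is calibrated on $\mathcal P_\alpha$.

**Part (ii).** For $j\ge0$, let $\alpha_j=e^{-3j-3}/(12j+12)$. The $L^+$-risks at $p\in\Delta_{n+1}$ equal the $L$-risks at $(p_y+p_{n+1}/n)_{y\le n}$. Apply part (i) with $\alpha_j/n$ and append the average component. This gives a regular surrogate $\psi^j=|u|^2+h^j$ of dimension $d^2+2d$ that is calibrated for $L^+$ on $\{p_{n+1}\ge\alpha_j\}$.

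Choose smooth $\beta_j:\mathbb R\to[0,1]$, equal to $1$ on $I_j=[3j-1,3j+2)$ and supported in $[3j-2,3j+3]$. Supports with indices of equal parity are disjoint. Define

$$\Psi_y(\theta,v_0,v_1)=e^{-\theta}+\mathbf 1(y=n+1)\,\theta^2+\sum_{c=0}^1\Big[\,|v_c|^2+\sum_{j\equiv c\ (\mathrm{mod}\ 2)}\sigma_j^2\,\beta_j(\theta)\,h^j_y(v_c/\sigma_j)\Big].$$

The sum is locally finite, so $\Psi$ is smooth. The brackets are nonnegative, as in Lemma 19.

On the support of $\beta_j$, the second derivative of $e^{-\theta}/2$ has a positive lower bound. By Lemma 18, for small $\sigma_j$ the sum of $e^{-\theta}/2$ and either bracket has a positive semidefinite Hessian everywhere. So $\Psi$ is convex. Decrease $\sigma_j$ further so that the $\theta$-derivative of the $j$-th term is at most $e^{-\theta}/4$ in absolute value.

If $\theta\in I_j$, decode by applying the map $\operatorname{pred}$ of $\psi^j$ to $u=v_{j\bmod2}/\sigma_j$. If $\theta<-1$, predict $1$.

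Let $p_{n+1}>0$. Then $p^\top\Psi$ is coercive and has a minimizer, whose first coordinate we call $\theta^*$. Stationarity gives $2p_{n+1}\theta^*\ge e^{-\theta^*}/2$. Thus

$$\theta^*>0,\qquad p_{n+1}\ge e^{-\theta^*}/(4\theta^*).$$

For any $w=(\theta,v_0,v_1)$, we have $\operatorname{reg}_\Psi(p,w)\ge p_{n+1}(\theta-\theta^*)^2$. If this regret is less than $p_{n+1}$, then $|\theta-\theta^*|<1$. So $\theta\in I_j$ for one of at most two values of $j$, and each of them satisfies $\theta^*<3j+3$. Hence $p_{n+1}\ge\alpha_j$, and $\psi^j$ is calibrated at $p$.

Finally, varying $v_{j\bmod2}$ alone gives $\operatorname{reg}_{\psi^j}(p,u)\le\sigma_j^{-2}\operatorname{reg}_\Psi(p,w)$. So every $w$ of small enough regret decodes to an optimal prediction. ∎

### 7.4 Proof of Theorem 10

Let $(E,p,g)$ be the given peak. For $q\in\mathbb R_+^n$, define the concave function

$$\Gamma(q)=\max_{x\in E}\big[H_\psi(p(x)+q)-g(x)\big].$$

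Let $3\zeta>0$ be the gap in Definition 8; if $m=0$, take $\zeta=1$. By (F1), there is $\eta>0$ such that

$$\big|H_\psi(p(x)+q)-H_\psi(p(x))\big|\le\zeta\qquad\text{for } x\in E,\ q\in\eta\operatorname{conv}(\mathcal V\cup\{0\}). \tag{4}$$

For $F\in\mathcal F$, let $\Sigma_F$ be the simplex of probability weights $\theta$ on $F\cup\{0\}$, and put

$$D_F(\theta)=\Gamma\Big(\eta\sum_v\theta_vv\Big)-\sum_v\theta_v\Gamma(\eta v).$$

This function is nonnegative and vanishes at the vertices of $\Sigma_F$.

**Case 1: some $D_F$ is not identically zero.** Let $\Sigma$ be a minimal face of $\Sigma_F$ on which it is not identically zero, and let $F'$ be the set of vertices of $\Sigma$ that belong to $F$. The dimension $j$ of $\Sigma$ satisfies $j\ge1$ and $j\ge|F'|-1$. Thus $F'\neq\emptyset$ and $j\ge|F'|/2$.

On $E\times\Sigma$, consider

$$H_\psi\Big(p(x)+\eta\sum_v\theta_vv\Big)-g(x)-\sum_v\theta_v\Gamma(\eta v).$$

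Its maximum over $x$ is $D_F(\theta)$. So its overall maximum is positive, and it is nonpositive on $E\times\partial\Sigma$. By (4), on $\partial E\times\Sigma$ it is at most

$$(\Gamma(0)-3\zeta+\zeta)-(\Gamma(0)-\zeta)<0.$$

This is a peak of order $m+j$ in $\mathcal K+\operatorname{cone}(F')$, so (A) holds.

**Case 2: every $D_F$ vanishes.** Define the convex function $\Phi(u)=\max_{x\in E}[p(x)^\top\psi(u)-g(x)]$.

The minimax theorem of Fan (1953) allows $\max_x$ and $\inf_u$ to be exchanged for a real function that is continuous and concave in $x$ on a compact convex set, and convex in $u$. It gives

$$\Gamma(q)=\inf_{u\in\mathcal C}\big[\Phi(u)+q^\top\psi(u)\big].$$

Hence the convex functions

$$J_v(u)=\Phi(u)+\eta v^\top\psi(u)-\Gamma(\eta v),\qquad v\in\mathcal V\cup\{0\},$$

are nonnegative. Since $D_F$ vanishes at the barycenter of $\Sigma_F$, the average of $J_v$ over $v\in F\cup\{0\}$ has infimum zero. So for any $\varepsilon>0$ there is $u_F$ with $J_v(u_F)\le\varepsilon$ for all $v\in F$.

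Let $x_v$ attain the maximum defining $\Gamma(\eta v)$, and put $p_v=p(x_v)$. Then

$$\operatorname{reg}_\psi(p_v+\eta v,u)=p_v^\top\psi(u)-g(x_v)+\eta v^\top\psi(u)-\Gamma(\eta v)\le J_v(u).$$

By convexity, this is at most $\varepsilon$ on $\operatorname{conv}\{u_F:v\in F\}$. The finitely many vectors $p_v+\eta v$ do not depend on $\varepsilon$. Choosing $\varepsilon$ below all their calibration tolerances gives (B). ∎

### 7.5 Proof of Lemma 11

Choose the signs independently and uniformly at random. The case $d=0$ is trivial, and it suffices to treat $|Y|=d+1\ge2$. There are $K\le N(N+1)M$ vectors $\lambda_{y,r}$. Since (1) is strict, we may assume that every $d$ of them are linearly independent.

Warren's theorem (1968) states that $m\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4edm/v)^v$ patterns of nonzero signs. Apply it to the $d\times d$ determinants of the $\lambda_{y,r}$, with $v=dK$, repeating polynomials so that $m=dK^d$. For fixed $N$, the number of patterns is $\exp(O(M\log M))$.

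Fix one pattern. For each $b\in G$, the $d+1$ vectors $\lambda_{y,a_y^\top b}$ satisfy a linear dependence

$$\sum_{y\in Y}c_y\lambda_{y,a_y^\top b}=0.$$

By Cramer's rule, the $c_y$ can be taken nonzero, with signs determined by the pattern. If $\chi_y(b)=\operatorname{sign}c_y$ for all $y\in Y$, then (1) fails at $b$, as one sees by taking the inner product of the dependence with $w_b$.

These events are independent over $b$, and each has probability at least $2^{-N}$. A union bound over $Y$ and the patterns shows that the lemma fails with probability at most

$$2^N\exp(O(M\log M))\,(1-2^{-N})^{M^2}.$$

This is less than one for large $M$. ∎

### 7.6 Proof of Lemma 12

Call the sets (2) *cores*. Sites are distinct and lie in the interiors of cells, and cores lie in the interior of $R$. This gives (G1) and the first claim of (G2).

Two cores of different directions can meet only above the crossing point of their lines. That point is rational, whereas the sides of the cells have irrational offsets in the first two coordinates. So the intersection of the cores lies in the interior of a single cell. By compactness, the same holds for their small neighborhoods. This gives (G3).

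Separation is preserved under small enlargements. It therefore remains to separate, for fixed $y$, the cores of direction $y$ and the sites with $y\notin S$. Write points as $(x,z)\in\mathbb R^2\times\mathbb R^2$. Assign to core $r$ the function

$$g_r(x,z)=2r\,a_y^\top x-r^2=(a_y^\top x)^2-(a_y^\top x-r)^2.$$

Assign to a site $(b,z_{S,c})$ with $y\notin S$ the function

$$g_{a_y^\top b}(x,z)+\tfrac12+\kappa\big(2b^\top x-|b|^2\big)+K\big(z_{S,c}^\top z-1\big).$$

Choose $\kappa>0$ so that the third term has absolute value less than $1/4$ for all $b,x\in G$. Choose $K$ so that the last term is less than $-1$ at every other chosen point of the circle.

Evaluate these functions at a site $(b',z')$, and let $r'=a_y^\top b'$.

- Among the core functions, $g_{r'}$ is strictly largest.
- Every site function whose circle point differs from $z'$ is smaller than $g_{r'}$.
- If $(b',z')$ has its own site function, that function exceeds $g_{r'}$. It also exceeds every other site function with circle point $z'$, because $2b^\top b'-|b|^2$ is uniquely maximized at $b=b'$.

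If $(b',z')$ is one of the sites generating core $r'$, then no site function has circle point $z'$. So in all cases the required function is strictly largest. These inequalities extend to convex hulls. ∎

### 7.7 Proof of Lemma 13

Fix $y$. Separation passes to subfamilies and to scaled copies. It is also preserved when a member $X$ is replaced by a separated family of subsets $X'$ of $X$: assign to $X'$ the function $g_X+\kappa g_{X'}$, with $\kappa$ small.

By (G2) and induction on the tree, all tubes of direction $y$ therefore form a separated family. Let $g_W$ be the corresponding affine functions.

For $W=W_{\nu,y,r}$, the convex hull of the child boxes named in part (i) lies in the interior of $W$, by (G1). A compact convex set is the intersection of the closed balls containing it. So finitely many balls, with centers $o_j$ and radii $\varrho_j$, have an intersection $X_W$ that contains this hull and lies in the interior of $W$. Put

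$$q_W(s)=\max\Big(0,\ \max_j\big(|s-o_j|^2-\varrho_j^2\big)\Big),\qquad f^0=\max_W\,(g_W+\kappa q_W).$$

For small $\kappa>0$, the term of $W$ attains the maximum throughout $W$. Then $f^0=g_W$ on $X_W$, and $f^0>g_W$ outside $X_W$.

The function $f^0$ is a maximum of the functions $g_W$ and finitely many strictly convex quadratics. Suppose it is affine on a nondegenerate segment. Each quadratic agrees with it at no more than two points of the segment. So all but finitely many points of the segment lie in $\bigcup_WX_W$. These sets are closed and disjoint, so the segment lies in a single $X_W$.

Thus the midpoint gap in (ii) is positive for $f^0$ on the compact set of pairs with $|s-s'|\ge\rho$ that do not lie in the interior of a common tube. Likewise, $f^0-g_W$ is positive on the compact set $R\setminus\operatorname{int}W$. So $f^0$ satisfies (i) and (ii) with some constant $\gamma_0>0$.

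Let $f_y$ be the maximum of all $g_W$ and finitely many supporting affine functions of $f^0$, chosen so that $0\le f^0-f_y\le\gamma_0/4$ on $R$. Then $f_y$ satisfies (i) and (ii) with $\gamma_0/2$. Add one constant to $f_y$ and all its $g_W$ to make $f_y$ nonnegative. Finally, let $\gamma$ be the least of the values $\gamma_0/2$ over all $y$. ∎

### 7.8 Proof of Proposition 14

**Step 1: a family of label weights.** Let $W=W_{\nu,y,r}$, where $\nu$ has depth $i$, and let $\tau=\pm1$. Up to an additive constant, $-g_W$ is a nonnegative combination of the barycentric coordinates. So there is a vector $v=v(\nu,y,r,\tau)\ge0$, with weight one on $(y,\tau)$ and its remaining weight on the auxiliary labels, such that $v^\top\ell_{(s,\Lambda)}$ equals a constant plus

$$f_y(s)-g_W(s)+\delta\big(e_{(y,\tau)}(\Lambda)-(N-i)^2\big). \tag{5}$$

If $s\notin W$, then (5) is at least $\gamma-\delta N^2>0$.

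If $s\in W$, then (T1) and (T2) leave three possibilities for the node of $\Lambda$. It is a proper ancestor of $\nu$, or $\nu$ itself, or a descendant for which $y$ was fixed at $\nu$. In each case, (3) gives $e_{(y,\tau)}(\Lambda)\ge(N-i)^2$, with equality for at most one $\tau$.

So (5) is nonnegative. By Lemma 13(i) and (3), it vanishes on the predictions described in (V1) below. We obtain two properties.

**(V1)** The set $\operatorname{opt}(v(\nu,y,r,\tau))$ contains every prediction whose node is at or below a child $(b,S,c)$ of $\nu$ with $a_y^\top b=r$, $y\in S$ and $c\chi_y(b)=\tau$.

**(V2)** The sets $\operatorname{opt}(v(\nu,y,r,+1))$ and $\operatorname{opt}(v(\nu,y,r,-1))$ are disjoint.

Define cones $\mathcal K_\nu$ as follows. The root has the cone $\{0\}$. The child $(b,S,c)$ of $\nu$ has the cone

$$\mathcal K_\nu+\operatorname{cone}\{v(\nu,y,a_y^\top b,c\chi_y(b)):y\in S\}.$$

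By (V1), every prediction whose node is at or below $\nu$ is optimal for every vector in $\mathcal K_\nu$.

**Step 2: descending the tree.** Suppose $\psi$ is a convex $L^{(N)}$-calibrated surrogate of dimension $d<N/3$. Call $\nu$ *reached* if $\psi$ has a peak in $\mathcal K_\nu$ of order at least $(N-|Y_\nu|)/2$. The root is reached.

Take a reached node $\nu$ with $|Y_\nu|$ minimal. By Lemma 9,

$$|Y_\nu|\ge N-2d>d .$$

Apply Theorem 10 to the vectors $v(\nu,y,r,\tau)$ and the sets

$$F_{b,c}=\{v(\nu,y,a_y^\top b,c\chi_y(b)):y\in Y_\nu\}.$$

Alternative (A) would make a child of $\nu$ reached, contrary to minimality. So (B) holds, with points $u_{b,c}\in\mathbb R^d$.

**Step 3: the contradiction.** Let $v=v(\nu,y,r,\tau)$, and choose $b$ with $a_y^\top b=r$. Any prediction at the child $(b,\{y\},\tau\chi_y(b))$ is optimal for both $p_v$ and $v$. Therefore $\operatorname{opt}(p_v+\eta v)\subseteq\operatorname{opt}(v)$.

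By (B) and (V2), for each $y\in Y_\nu$ and each $r$, the polytopes

$$\operatorname{conv}\{u_{b,\chi_y(b)}:a_y^\top b=r\}\qquad\text{and}\qquad\operatorname{conv}\{u_{b,-\chi_y(b)}:a_y^\top b=r\}$$

are disjoint. Choose a linear functional $\lambda_{y,r}$ that is strictly larger on the first than on the second. With $w_b=u_{b,+1}-u_{b,-1}$, these vectors satisfy (1) for $Y=Y_\nu$. This contradicts Lemma 11. ∎

### 7.9 Proof of Proposition 15

For $s,s^*\in R$, let $A(s,s^*)$ be the set of directions $y$ for which some tube of direction $y$ contains both points.

**Lemma 20.** *Let $s^*\in R$, and let $s$ lie in the cell of a layer $\Lambda$. There is a layer $\Lambda'$ whose cell contains $s^*$ and which satisfies $e_{(y,\tau)}(\Lambda')\le e_{(y,\tau)}(\Lambda)$ for all $y\in A(s,s^*)$ and $\tau=\pm1$.*

*Proof.* Let $\mu$ be the node of $\Lambda$, and let $\nu$ be the deepest node whose box contains both $s$ and $s^*$. By (T1), these two nodes lie on one path. If $\nu$ is a proper descendant of $\mu$, then (G1) shows that the cell of $\Lambda$ contains $s^*$, and we take $\Lambda'=\Lambda$.

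Otherwise, define a layer $\Lambda_1=(\nu,b_1,c_1)$ as follows. If $\nu=\mu$, let $\Lambda_1=\Lambda$. If $\nu$ is a proper ancestor of $\mu$, take $b_1$ and $c_1$ from the child $(b_1,S,c_1)$ of $\nu$ that leads to $\mu$. In both cases, the cell of $\Lambda_1$ contains $s$.

Let $y\in A(s,s^*)$. Its common tube belongs either to a proper ancestor of $\nu$ or to $\nu$ itself.

In the first case, $y$ was fixed at that ancestor, by (T2). The penalty of a fixed direction does not decrease with depth. So *every* layer at $\nu$ satisfies the required inequality for $y$.

In the second case, $\Lambda_1$ satisfies the required inequality for $y$. This is trivial if $\nu=\mu$. If not, (T2) shows that $y$ was fixed at $\nu$ with sign $c_1\chi_y(b_1)$, and the inequality follows from (3).

If at least two directions fall under the second case, then (G3) places $s$ and $s^*$ in the interior of the same cell of $\nu$. We then take $\Lambda'=\Lambda_1$.

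If at most one does, take any cell $P_{\nu,b'}$ containing $s^*$. Choose $c'$ so that $c'\chi_y(b')=c_1\chi_y(b_1)$ for that direction, if it exists. Then take $\Lambda'=(\nu,b',c')$. ∎

We apply Theorem 4 to the surrogate $\phi$ of Section 5.3, with $d_1=4$. If a point minimizes $p^\top\phi$, then so does every vertex of the smallest face containing it. It therefore suffices to define $T(s^*)$ for $s^*\in V$, and to give every other point the list of one such vertex.

Let $T(s^*)$ consist of two kinds of predictions:

1. all $(s^*,\Lambda)$ such that the cell of $\Lambda$ contains $B(s^*,\rho)$;
2. all $(s,\Lambda)$ such that the cell of $\Lambda$ meets $B(s^*,\rho)$ without containing it.

**The list contains an optimal prediction.** Suppose $s^*$ minimizes $F=p^\top\phi$. Let $(s,\Lambda)$ be a prediction with $|s-s^*|\ge\rho$. Let $m$ be the total probability of the labels $(y,\tau)$ with $y\notin A(s,s^*)$. By minimality of $s^*$ and Lemma 13(ii),

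$$F(s)-F(s^*)\ \ge\ F(s)+F(s^*)-2F\big(\tfrac{s+s^*}2\big)\ \ge\ \gamma m .$$

With $\Lambda'$ from Lemma 20, it follows that

$$p^\top\ell_{(s^*,\Lambda')}-p^\top\ell_{(s,\Lambda)}\le\big(\delta(N^2+N)-\gamma\big)m\le0 .$$

So some optimal prediction $(s,\Lambda)$ has $|s-s^*|<\rho$. Either it is of the second kind, or its cell contains $B(s^*,\rho)$. In the latter case, $(s^*,\Lambda)$ is optimal and is of the first kind.

**Predictions of the first kind.** The cells containing $B(s^*,\rho)$, if there are any, belong to a path in the tree, with one cell at each depth $j=0,\dots,h$. For each $c=\pm1$, the layers of sign $c$ on these cells form a sequence indexed by $j$.

We check that the penalties $e_j$ of any label $(y,\tau)$ form a convex sequence. Let $i$ be the depth at which $y$ is fixed, with $i=h$ if $y$ stays open. For $0<j<h$, formula (3) gives

$$
e_{j-1}+e_{j+1}-2e_j\ \ge\
\begin{cases}
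2-2=0, & j<i,\\
2(N-i)+1-2>0, & j=i,\\
0, & j>i .
\end{cases}
$$

The middle case uses $i\le N-1$, which holds because every step down the tree fixes at least one direction. So the predictions of the first kind split into at most two sets with models of dimension one.

**Predictions of the second kind.** By (T3), these involve at most four cells. Let $P$ be one of them, with layers $\Lambda_+$ and $\Lambda_-$. The map

$$(s,\theta)\mapsto\phi(s)+\delta\big(\theta\,e(\Lambda_+)+(1-\theta)\,e(\Lambda_-)\big),\qquad (s,\theta)\in P\times[0,1],$$

is a model of dimension five for the predictions of these two layers, because $\phi$ is affine on each face of the subdivision of $P$.

Corollary 5 now gives

$$\operatorname{BCdim}\big(L^{(N)}_{T(s^*)}\big)\le2\cdot1+4\cdot5+5=27,$$

and Theorem 4 gives $\operatorname{BCdim}(L^{(N)})\le4+5\cdot27=139$. ∎
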